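# A Test-Vector Proof of the Corrected Individual-Delay Consensus Criterion for Linear Multi-Agent Systems with Heterogeneous Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked agents seldom share one delay, or even one delay range. Lee, Lee and Park (2026) gave linear matrix inequalities (LMIs), of any order $N\ge1$, for the consensus of identical linear agents on a fixed graph when each delay varies in its own bounded interval. This study gives a short, self-contained proof of their criterion. The LMI is evaluated on a vector formed from the Legendre coefficients of the trajectory. The free matrices cancel, and one integration in time yields consensus. No free-matrix integral inequality, Schur complement or Lyapunov–Krasovskii theorem is used. The proof covers measurable delays and semidefinite weights, and it also yields an exponential rate. Three misprinted coefficients or indices are restored to the values that the original derivation requires. An example shows that the criterion is false if any one of them is kept.

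## 1. Introduction

Consensus is the basic coordination task of multi-agent systems (MASs) such as vehicle formations and robot teams. Because the agents act on delayed information, one needs to know how much delay a given protocol tolerates. Heterogeneous time-varying delays are studied by Sun and Wang (2009), Savino et al. (2016) and Jiang et al. (2022), among others. Lee et al. (2026, Theorem 1) give each agent its own lower and upper delay bounds and obtain an LMI criterion of adjustable order $N$.

Their proof, the only one known to the present author, differentiates a three-part Lyapunov–Krasovskii functional (LKF) and adds three families of zero equalities. The remaining integrals are estimated by the generalized free-matrix inequality of Lee et al. (2020), which is quoted. That inequality introduces inverse matrices, and Schur complements then remove them. Convexity gives $\dot V<0$, and convergence is left to Lyapunov–Krasovskii theory.

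The closest related work concerns the integral estimate. Seuret and Gouaisbaut (2018) apply Bessel's inequality for Legendre polynomials to time-varying delays. Briat (2011) shows that a family of free-matrix bounds is equivalent to Jensen's inequality, and Gyurkovics and Takács (2017) and Feng and Nguang (2018) prove such equivalences for Bessel-type bounds. These results offer other derivations of the free-matrix estimate, but the later steps are still needed to reach the LMI.

This study starts from the LMI instead. Its auxiliary block rows, which originally come from Schur complements, are read as coordinates for the Legendre coefficients of the trajectory. Once those coefficients are inserted, the free matrices cancel identically. Both the free-matrix inequality and the Schur complement thus drop out, and the only estimate left is the nonnegativity of squares.

Three familiar ideas are used. Slack variables are viewed as multipliers that vanish along solutions, as in de Oliveira and Skelton (2001). The $W$-terms rest on the identity behind the zero equalities of Kim et al. (2010). Convergence is deduced from an energy bound, as in the theory of integral quadratic constraints (Megretski and Rantzer, 1997; Kao and Rantzer, 2007). The criterion and its augmented state are due to Lee et al. (2026).

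*Notations:* For symmetric $S$, $S>0$ ($S\ge0$) means positive definite (semidefinite), and $|v|_S^2=v^TSv$ even if $S$ is indefinite. The Euclidean norm is $|v|$, and $\mathbf{Sym}(X)=X+X^T$. The operators col, row and diag arrange blocks vertically, horizontally and diagonally. The symbols $1_n$, $0_n$, $I_n$ and $\otimes$ stand for the vector of ones, the zero vector, the identity and the Kronecker product.

## 2. Problem Statement

### 2.1 Graph theory

The $m\ge2$ agents are the nodes of a fixed directed graph with adjacency matrix $[a_{kl}]$. Its Laplacian $L$ has off-diagonal entries $-a_{kl}$ and satisfies $L1_m=0$. No other property of the graph is used.

### 2.2 System description

Agent $k$ has state $x_k\in\mathbb R^n$ and obeys

$$
\dot x_k(t)=Ax_k(t)+Bu_k(t-\tau_k(t)),\qquad u_k(t)=-\sum_{l\ne k}a_{kl}K\big(x_k(t)-x_l(t)\big). \tag{1}
$$

The delays are measurable and satisfy $0\le\tau_k^l\le\tau_k(t)\le\tau_k^u$. Fix $\bar\tau>0$ with $\bar\tau\ge\max_k\tau_k^u$. A solution is continuous on $[-\bar\tau,\infty)$, is locally absolutely continuous on $[0,\infty)$, and satisfies (1) for almost all $t\ge0$.

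Following Sun and Wang (2009), put $z=\operatorname{col}(x_1-x_2,\dots,x_1-x_m)\in\mathbb R^F$, where $F=n(m-1)$. *Consensus* means that $z(t)\to0$ for every solution. Let $G=[1_{m-1}\ \ {-I_{m-1}}]$ and $U=[0_{m-1}\ \ {-I_{m-1}}]^T$, and let $E_k$ be the $m\times m$ matrix whose only nonzero entry is a one at $(k,k)$. Then $z=(G\otimes I_n)x$ and $x=1_m\otimes x_1+(U\otimes I_n)z$. Since $L1_m=0$,

$$
\dot z(t)=\bar Az(t)-\sum_{k=1}^m\bar B_kz(t-\tau_k(t)),\qquad \bar A=I_{m-1}\otimes A,\quad \bar B_k=GE_kLU\otimes BK. \tag{2}
$$

For every $t\ge0$, $\dot z(t)$ will denote the right-hand side of (2). The function $\xi=\operatorname{col}(\dot z,z)$ is then measurable and locally bounded.

The criterion is stated with the coefficients of the shifted Legendre polynomials

$$
p_j(y)=\frac1{j!}\frac{d^j}{dy^j}(y^2-y)^j=\sum_{q=0}^j\ell_{jq}y^q,\qquad \ell_{jq}=(-1)^{j+q}\binom jq\binom{j+q}q .
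$$

**Lemma 1** (Bessel's inequality). *Let $S\ge0$, let $f$ be square integrable on $[0,1]$, and put $f_j=\int_0^1p_jf\,dy$. Then $\sum_{j=0}^N(2j+1)|f_j|_S^2\le\int_0^1|f|_S^2\,dy$.*

**Proof.** For $i\le j$, integrating by parts $j$ times gives $\int_0^1p_ip_j\,dy=\frac1{j!}\int_0^1p_i^{(j)}(y)\,(y-y^2)^jdy=\delta_{ij}/(2j+1)$. The right side of the claim therefore exceeds the left by $\int_0^1|f-\sum_j(2j+1)p_jf_j|_S^2\,dy\ge0$. ∎

## 3. Main Result

Fix $N\ge1$. Unless stated otherwise, $k\in\{1,\dots,m\}$ and $i\in\{1,2,3\}$. The delay vector $\tau(t)=(\tau_1(t),\dots,\tau_m(t))$ lies in the box $\Theta=\prod_k[\tau_k^l,\tau_k^u]$. For $\theta\in\Theta$, put

$$
h_{1k}=\tau_k^l,\qquad h_{2k}=\theta_k-\tau_k^l,\qquad h_{3k}=\tau_k^u-\theta_k,\qquad \tilde\tau_k=\tau_k^u-\tau_k^l .
$$

At time $t$, the points

$$
(t_{0k},t_{1k},t_{2k},t_{3k})=(t,\ t-\tau_k^l,\ t-\tau_k(t),\ t-\tau_k^u)
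$$

delimit three intervals $J_{ik}=[t_{ik},t_{i-1,k}]$ of lengths $h_{ik}(\tau(t))$. They are parametrized by $s_{ik}(y)=t_{ik}+y\,h_{ik}(\tau(t))$, $y\in[0,1]$.

The augmented state $\zeta(t)$ has $1+(3+3N)m$ blocks of size $F$, and $e_f^T$ extracts block $f$. Name these selectors

$$
(b_{0k},b_{1k},b_{2k},b_{3k})=(e_1,\ e_{1+k},\ e_{1+2m+k},\ e_{1+m+k}),\qquad \mu_q^{ik}=e_{1+(3+(i-1)N+q)m+k},
$$

and define $\zeta(t)$ by

$$
b_{ik}^T\zeta=z(t_{ik})\quad(0\le i\le3),\qquad (\mu_q^{ik})^T\zeta=\int_0^1y^qz(s_{ik}(y))\,dy\quad(0\le q<N). \tag{3}
$$

These moments equal the normalized iterated integrals of Lee et al. (2026), and they remain defined when an interval shrinks to a point.

**Theorem 1** (Lee et al., 2026; see Remark 1). *Let $P_k\ge0$ be of size $3F$, let $Q_{1k},Q_{2k}\ge0$ be of size $F$, and let $R_{1k},R_{2k}\ge0$ be of size $2F$. Put $R_{3k}=R_{2k}$. Let $W_{ik}$ be symmetric of size $F$, and let $Y_{ikj}\in\mathbb R^{(1+(3+3N)m)F\times F}$ for $1\le j\le2N+1$. The MAS (1) achieves consensus if*

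$$
S_{ik}:=R_{ik}+\bar W_{ik}\ge0,\qquad \bar W_{ik}=\begin{bmatrix}0&W_{ik}\\W_{ik}&0\end{bmatrix}, \tag{4}
$$

*and, at every vertex $\theta$ of $\Theta$,*

$$
\Xi(\theta):=\begin{bmatrix}\bar\Pi&\bar X_1&\bar X_{23}\\ \bar X_1^T&-\overline{RW}_1&0\\ \bar X_{23}^T&0&-\overline{RW}_{23}\end{bmatrix}<0, \tag{5}
$$

*where*

$$
\begin{aligned}
\bar\Pi&=\Phi+\sum_{i,k}\Big\{b_{i-1,k}W_{ik}b_{i-1,k}^T-b_{ik}W_{ik}b_{ik}^T+\mathbf{Sym}(\bar Y_{ik}\bar M_{ik}^T)\Big\},\\
\Phi&=\sum_k\Big\{\mathbf{Sym}(\Pi_{2k}P_k\Pi_{1k}^T)+e_1Q_{1k}e_1^T+b_{1k}(Q_{2k}-Q_{1k})b_{1k}^T\\
&\hspace{4em}-b_{3k}Q_{2k}b_{3k}^T+\Pi_3(\tau_k^lR_{1k}+\tilde\tau_kR_{2k})\Pi_3^T\Big\},\\
\Pi_{1k}&=[\,e_1,\ \ h_{1k}\mu_0^{1k},\ \ h_{2k}\mu_0^{2k}+h_{3k}\mu_0^{3k}\,],\qquad \Pi_{2k}=[\,\Gamma,\ \ e_1-b_{1k},\ \ b_{1k}-b_{3k}\,],\\
\Pi_3&=[\,\Gamma,\ \ e_1\,],\qquad \Gamma=e_1\bar A^T-\textstyle\sum_kb_{2k}\bar B_k^T,\\
\bar X_1&=\operatorname{row}_k\{h_{1k}\bar Y_{1k}\},\qquad \bar X_{23}=\operatorname{row}_k\{h_{2k}\bar Y_{2k}+h_{3k}\bar Y_{3k}\},\\
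\overline{RW}_1&=\operatorname{diag}_k\{h_{1k}\bar S_{1k}\},\qquad \overline{RW}_{23}=\operatorname{diag}_k\{h_{2k}\bar S_{2k}+h_{3k}\bar S_{3k}\},\\
\bar S_{ik}&=\operatorname{diag}\{1,3,\dots,2N+1\}\otimes S_{ik},\\
\bar Y_{ik}&=[\,Y_{ik1},\dots,Y_{ik(2N+1)},\ 0\,],\qquad \bar M_{ik}=[\,M_1^{ik},\dots,M_{2N+1}^{ik},\ 0\,],\\
M_{2j+1}^{ik}&=\sum_{q=0}^j\ell_{jq}\rho_q^{ik}\quad(0\le j\le N),\qquad M_{2j+2}^{ik}=h_{ik}\sum_{q=0}^j\ell_{jq}\mu_q^{ik}\quad(0\le j<N),\\
\rho_0^{ik}&=b_{i-1,k}-b_{ik},\qquad \rho_q^{ik}=b_{i-1,k}-q\,\mu_{q-1}^{ik}\quad(1\le q\le N).
\end{aligned}
$$

*If $\tau_k^l=0$ or $\tilde\tau_k=0$, the corresponding auxiliary block row and column vanish identically and are omitted from (5).*

**Proof.** Choose $\varepsilon>0$ with $\Xi(\theta)\le-\varepsilon I$ at all vertices.

**Step 1: The test vector.** Fix a solution and a time $t\ge\bar\tau$. Write $\zeta=\zeta(t)$, and let

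$$
c_{ik}=\operatorname{col}_{0\le j\le N}\int_0^1p_j(y)\,\xi(s_{ik}(y))\,dy .
$$

With these vectors held fixed, the scalar function

$$
\varphi(\theta)=\zeta^T\bar\Pi(\theta)\zeta-\sum_{i,k}h_{ik}(\theta)\Big(2\zeta^T\bar Y_{ik}c_{ik}+|c_{ik}|_{\bar S_{ik}}^2\Big)
$$

is affine in $\theta$. At a vertex, set $i_k=2$ if $h_{3k}=0$. Otherwise $h_{2k}=0$, and set $i_k=3$. Then

$$
\varphi(\theta)=v^T\Xi(\theta)v\le-\varepsilon|\zeta|^2,\qquad v=\operatorname{col}\big(\zeta,\ -c_{11},\dots,-c_{1m},\ -c_{i_11},\dots,-c_{i_mm}\big),
$$

where blocks omitted from (5) are also omitted from $v$. An affine function on a box attains its maximum at a vertex, so $\varphi(\tau(t))\le-\varepsilon|\zeta|^2$.

**Step 2: Cancellation.** Now take $\theta=\tau(t)$, and drop the indices $i,k$. By (3) and integration by parts,

$$
\rho_q^T\zeta=h\int_0^1y^q\dot z(s(y))\,dy\qquad(0\le q\le N),
$$

both sides being zero if $h=0$. Together with (3), this shows that $\bar M^T\zeta$ and $hc$ agree in their first $2N+1$ blocks of size $F$. The last block of $\bar Y$ is zero, so $\bar Y\bar M^T\zeta=h\bar Yc$. Hence all $Y$-terms cancel in $\varphi(\tau(t))$.

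Since $\frac d{ds}|z|_W^2=|\xi|_{\bar W}^2$ almost everywhere, the two endpoint terms containing $W$ sum to $\int_J|\xi|_{\bar W}^2ds$. Lemma 1 gives $h|c|_{\bar S}^2\le\int_J|\xi|_{R+\bar W}^2ds$. Thus $W$ cancels as well, and

$$
\zeta^T\Phi\zeta-\sum_{i,k}\int_{J_{ik}}|\xi|_{R_{ik}}^2ds\ \le\ \varphi(\tau(t))\ \le\ -\varepsilon|\zeta|^2 . \tag{6}
$$

**Step 3: Integration in time.** Let $\eta_k=\operatorname{col}\big(z(t),\int_{t-\tau_k^l}^tz\,ds,\int_{t-\tau_k^u}^{t-\tau_k^l}z\,ds\big)$. By (2) and (3), $\Pi_{1k}^T\zeta=\eta_k$, $\Pi_3^T\zeta=\xi$, and $\Pi_{2k}^T\zeta=\dot\eta_k$ almost everywhere. Put $\varepsilon'=\varepsilon/\|\Pi_3\|^2$ and $\Delta_{a,a'}g(t)=g(t-a)-g(t-a')$. Then (6) gives, for almost all $t\ge\bar\tau$,

$$
\begin{aligned}
\sum_k\Big\{&\frac d{dt}|\eta_k|_{P_k}^2+\Delta_{0,\tau_k^l}|z|_{Q_{1k}}^2+\Delta_{\tau_k^l,\tau_k^u}|z|_{Q_{2k}}^2\\
&+\int_0^{\tau_k^l}\Delta_{0,s}|\xi|_{R_{1k}}^2ds+\int_{\tau_k^l}^{\tau_k^u}\Delta_{0,s}|\xi|_{R_{2k}}^2ds\Big\}\le-\varepsilon'|\xi|^2 .
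\end{aligned} \tag{7}
$$

The differences telescope. For locally integrable $g\ge0$ and $0\le a\le a'\le\bar\tau\le T_0\le T$,

$$
\int_{T_0}^T\Delta_{a,a'}g\,dt=\int_{T-a'}^{T-a}g\,dt-\int_{T_0-a'}^{T_0-a}g\,dt\ \ge\ -\int_{T_0-\bar\tau}^{T_0}g\,dt .
$$

Integrate (7) over $[T_0,T]$, discard $|\eta_k(T)|_{P_k}^2\ge0$, and let $T\to\infty$:

$$
\varepsilon'\int_{T_0}^\infty|\xi|^2dt\le\sum_k\Big\{|\eta_k(T_0)|_{P_k}^2+\int_{T_0-\bar\tau}^{T_0}\Big(|z|_{Q_{1k}+Q_{2k}}^2+|\xi|_{\tau_k^lR_{1k}+\tilde\tau_kR_{2k}}^2\Big)dt\Big\}<\infty . \tag{8}
$$

Both $|z|^2$ and its derivative $2z^T\dot z$ are bounded in absolute value by $|\xi|^2$, so both are integrable. Therefore $|z(t)|^2$ has a limit, and the limit is zero. ∎

**Remark 1.** The original statement takes $P_k$, the $Q$-, $R$- and $W$-matrices, and $S_{ik}$ positive definite, which is a special case of Theorem 1. To make its printed formulas well defined, $R+W$ is read as $R+\bar W$, $Q_2$ is read as $Q_{2k}$, and a displaced line is returned to $\Pi_{1k}$. Three further misprints are corrected above:

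- **(a)** In $\overline{RW}_1$, the factor $\tilde\tau_k$ is printed in place of $\tau_k^l$.
- **(b)** In $\overline{RW}_{23}$, the $k$th block is printed with an extra factor $\tilde\tau_k$.
- **(c)** In the even-numbered blocks of $\bar M_{ik}$, the selector $\mu_{q-1}^{ik}$ is printed in place of $\mu_q^{ik}$.

The corrected weights are those produced by the Schur complement in the original proof. The corrected selector is the one prescribed by Lemma 1 of that paper. Section 4 shows that none of (a)–(c) can be kept.

**Remark 2.** The main saving is that the identity $\bar Y\bar M^T\zeta=h\bar Yc$ replaces both the generalized integral inequality and the Schur complements. Nothing is inverted, so singular weights and intervals of length zero need no limiting argument. The affine dependence on the delays is shared with the original proof. The terms discarded at time $T$ in Step 3 add up to the original LKF, but only their sign is used, and no stability theorem is invoked. The choice $W_{ik}=0$ is admissible, so the variant without zero equalities needs no separate proof.

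Because $T_0$ is arbitrary in (8), a standard iteration gives a rate, in the spirit of Datko (1972).

**Corollary 1.** *Under the hypotheses of Theorem 1, there are $C,\alpha>0$, independent of the solution and of the admissible delay functions, such that $|z(t)|\le Ce^{-\alpha t}\max_{[-\bar\tau,0]}|z|$ for $t\ge0$.*

**Proof.** Let $H(t)=\int_t^\infty|\xi|^2ds$. Since $z\to0$, one has $|z(t)|^2\le H(t)$. Average the inequality $|z(T_0)|^2\le|z(s)|^2+\int_s^{T_0}|\xi|^2dt$ over $s\in[T_0-\bar\tau,T_0]$, and apply the Cauchy–Schwarz inequality to the other blocks of $\eta_k(T_0)$. Then (8) gives

$$
H(T_0)\le\kappa\big(H(T_0-\bar\tau)-H(T_0)\big)\qquad(T_0\ge\bar\tau),
$$

where $\kappa>0$ depends only on $\bar\tau$ and the LMI data. Consequently $H(j\bar\tau)\le\big(\frac\kappa{1+\kappa}\big)^jH(0)$ and $H(0)\le(1+\kappa)\int_0^{\bar\tau}|\xi|^2dt$. Gronwall's inequality applied to (2) bounds the last integral by a constant times $\max_{[-\bar\tau,0]}|z|^2$. Since $H$ is nonincreasing, the claim follows. ∎

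## 4. Numerical Example

The following example justifies the corrections in Remark 1. It can be checked by hand and plays no part in the proof of Theorem 1.

**Example 1.** Take $m=2$, $n=1$, $A=0$, $K=0$, $N=2$, $\tau_k^l=1$ and $\tau_k^u=3$. The agents never move, so consensus fails. Nevertheless, if any of (a)–(c) is kept, the LMIs are feasible with all the original positive definiteness requirements.

Misprints (a) and (b) multiply $\bar S_{ik}$ in (5) by a factor $\sigma_i$. Here $\sigma_1=2$ under (a), $\sigma_2=\sigma_3=2$ under (b), and $\sigma_i=1$ otherwise.

Let $\zeta_0$ be the vector (3) for $z\equiv1$. Then $(M_{2j+2}^{ik})^T\zeta_0=h_{ik}\beta_{ij}$ for $j=0,1$. With the correct selectors, $(\beta_{i0},\beta_{i1})=(1,0)$. Under (c), this pair is $(1,1)$ for $i=1$ and $(\frac12,\frac32)$ for $i=2,3$.

Put $D=\sum_{i,k}\sum_{j=0}^2M_{2j+1}^{ik}(M_{2j+1}^{ik})^T\ge0$. Since $\ell_{jj}\ne0$, a vector lies in $\ker D$ exactly when every $(\rho_q^{ik})^T$ annihilates it. Hence $\ker D=\mathbb R\zeta_0$.

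For the moment, set all $P$-, $Q$- and $W$-matrices to zero. For $\lambda,\nu>0$, choose

$$
R_{1k}=R_{2k}=\operatorname{diag}\{\nu,1\},\qquad Y_{ik(2j+1)}=-\lambda M_{2j+1}^{ik},\qquad Y_{ik(2j+2)}=-(2j+1)\sigma_i\beta_{ij}e_1 .
$$

These choices do not depend on $\theta$. At a vertex, the auxiliary diagonal blocks of the misprinted LMI are negative definite, and their Schur complement is

$$
\bar\Pi+\sum_{i,k}\frac{h_{ik}}{\sigma_i}\bar Y_{ik}\bar S_{ik}^{-1}\bar Y_{ik}^T=\Omega(\theta)-2\lambda D+O(\lambda^2/\nu).
$$

The matrix $\Omega(\theta)$ collects $\Phi=\sum_{i,k}h_{ik}e_1e_1^T$ and the terms from the even-numbered blocks, and it is independent of $\lambda$ and $\nu$. Direct substitution gives

$$
\zeta_0^T\Omega(\theta)\zeta_0=\sum_{i,k}h_{ik}\big[1-\sigma_i(\beta_{i0}^2+3\beta_{i1}^2)\big]. \tag{9}
$$

**Table 1.** Value of (9) at every vertex

| Misprints kept | none | (a) | (b) | (c) | all three |
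|---|---|---|---|---|---|
| $\zeta_0^T\Omega\zeta_0$ | $0$ | $-2$ | $-4$ | $-30$ | $-66$ |

Keeping an additional misprint only decreases (9). By Table 1, $\Omega(\theta)$ is therefore negative definite on $\ker D$ whenever at least one misprint is kept. By compactness of the unit sphere, $\Omega(\theta)-2\lambda D<0$ at all four vertices for some large $\lambda$. The misprinted LMIs then hold for large $\nu$, and $S_{ik}>0$. These inequalities are strict, so they persist when the zero $P$-, $Q$- and $W$-matrices are replaced by $\delta I$ with small $\delta>0$. All the original hypotheses then hold, although consensus fails.

## 5. Conclusion

This study has reproved the consensus criterion of Lee et al. (2026), with three necessary corrections, for every order $N\ge1$ and all finite individual delay bounds. The proof evaluates the LMI on the Legendre coefficients of the trajectory, cancels the slack matrices, and integrates in time. Beyond elementary calculus it uses only Bessel's inequality, whose proof is included. The same argument admits measurable delays and semidefinite weights, and it shows that the certified consensus is uniformly exponential.
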